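\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{When Is Neural Collapse Optimal for Signal Detection?\\ The Order of the SNR Threshold under a Peak Energy Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neural collapse (NC) predicts that a network trained on $n$ binary labels places its features at the vertices of a hypercube, and this geometry has been built into neural receivers. The supporting theory assumes noiseless features and a linear classifier. We ask when the hypercube stays optimal if the features pass through white Gaussian noise and the detector is unrestricted. The labels are uniform, the loss is the bitwise cross entropy, $\gamma$ is the average signal-to-noise ratio (SNR) per bit, and the peak energy is at most $\rho$ times the average budget. We prove that, in every dimension $d\ge n\ge2$, the NC solutions are the only global minimizers whenever $\gamma\le c\sqrt{\ln n/(\rho n)}$, where $c$ is an absolute constant. For fixed $\rho$ and $d\ge2n-2$ this order is exact: for large $n$, NC is suboptimal at every $\gamma\ge(2+\varepsilon)\sqrt{\ln n/n}$, and just above that level it loses to index modulation. Local optimality lasts much longer. For $d>n\ge2$, the hypercube is a strict local minimizer up to rotation if $\gamma<\gamma_1\approx0.85$, and is not a local minimizer if $\gamma>\gamma_1$. Between the two thresholds, NC is a spurious local minimum.
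\end{abstract}

\section{Introduction}

\IEEEPARstart{N}{eural} receivers are usually trained to predict many bits at once with a sum of binary cross entropies. Xu, Zhou and Li \cite{xzl} studied this multi-binary problem in a layer-peeled model and showed that its global minimizers exhibit neural collapse (NC). The classifiers of different bits are orthogonal, and the features form a hypercube. They then imposed this geometry at the output layer and at a hidden layer of a federated receiver for orthogonal frequency division multiplexing (OFDM).

Their theorem concerns noiseless features read by a linear classifier. Signal detection, however, is a problem about noise, and a hidden layer is read by a nonlinear network. The two effects meet in end-to-end learning \cite{oshea,ye}, where one network maps bits to features, a channel perturbs the features, and a second network detects the bits. There the hypercube is uncoded antipodal signaling, and it competes with every error-correcting code. Shannon's theorem shows that it loses at any fixed signal-to-noise ratio (SNR) once the number $n$ of bits is large. That theorem does not say where the loss begins, or whether local training can detect it.

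We answer both questions for white Gaussian noise, with an average SNR of $\gamma$ per bit and a peak energy constraint. There are three contributions.
\begin{itemize}
\item[1)] We prove that NC is the exact and unique global optimum for $\gamma\le c\sqrt{\ln n/(\rho n)}$, where $\rho$ is the permitted peak-to-average ratio and the feature dimension is any $d\ge n$. For fixed $\rho$, the total energy in this range grows like $\sqrt{n\ln n}$, so the result is out of reach of a low-energy expansion. The proof rests on a rigidity property: a feature map that performs as well as the hypercube must have an almost linear detector.
\item[2)] We show that this order cannot be improved for fixed $\rho$ and $d\ge2n-2$. For large $n$, NC is suboptimal whenever $\gamma\ge(2+\varepsilon)\sqrt{\ln n/n}$. The competitor near this level uses one bit to select the subspace that carries the others.
\item[3)] We find the exact threshold for local optimality when $d>n\ge2$. It does not depend on $n$: it is the SNR at which the minimum mean squared error (MMSE) of one antipodal bit equals $1/2$. Above it, adding a weak parity bit lowers the loss.
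\end{itemize}

\subsection{Related Works}

NC was discovered in \cite{papyan} and analyzed through layer-peeled models in \cite{fang}. Multi-label versions appear in \cite{li,xzl}. In deep noiseless models, weight decay can favor solutions of lower rank than NC \cite{sukenik}. The mechanism studied here is different, since it comes from coding gain.

Up to a constant and a sign, our loss is the capacity of bit-interleaved coded modulation. The closest earlier result is due to Agrell and Alvarado \cite{aa1,aa2}. They proved that a fixed constellation is optimal to first order, as the SNR tends to zero, if and only if it is a linear projection of a hypercube. That criterion neither selects the orthogonal hypercube nor gives a range of SNR. At high SNR, Gray labelings are asymptotically optimal for scalar constellations \cite{abak}. At intermediate SNR, constellations are optimized numerically, and the objective is known to be highly nonconvex \cite{gumus}. We are not aware of earlier work that determines how the range of optimality of the hypercube depends on $n$.

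For block error probability, the analogous question is the weak simplex conjecture, resolved by Mulgund \cite{mulgund}, with equality cases in \cite{su}. The simplex is optimal at every SNR, so our results show that the bitwise problem behaves differently. The matching conditions of \cite{gastpar} describe when uncoded transmission attains the Shannon bound. Antipodal signaling in Gaussian noise does not attain it, so those conditions do not decide our question.

Several ideas are borrowed. Index modulation for OFDM is described in \cite{basar}. Testing one code on two channels of different quality is the converse technique of \cite{kop}. Bounding the lower tail of a convex function by Ehrhard's inequality follows \cite{pv}, and Lemma~\ref{lem:poincare} is a weak Poincar\'e inequality in the spirit of \cite{rw}. Conditionally independent copies of the message are the replicas of statistical physics.

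\subsection{Organizations}

Section~\ref{sec:model} sets up the noisy model and states the global optimality theorem. Section~\ref{sec:beyond} gives the matching converse and the local threshold, and interprets them for signal detection. Section~\ref{sec:conc} concludes. The proofs of the three theorems are in the appendices.

\section{Multi-Binary Classification with Noisy Features}\label{sec:model}

\subsection{Problem Description}

Each label $s\in\{\pm1\}^n$ has $K\ge1$ samples. Let $\omega=(s,k)$ be uniform over the $K2^n$ samples. The features $\mathbf H=(h_\omega)$ are free vectors in $\R^d$, with $d\ge n$. The detector observes
\[
Y=X+Z,\qquad X=h_\omega,\qquad Z\sim N(0,I_d),
\]
where $Z$ is independent of $\omega$. It outputs logits $f(Y)$, where $f:\R^d\to\R^n$ is any measurable map. Given $\gamma>0$ and $P\ge n\gamma$, we consider
\begin{equation}\label{prob}
\min_{f,\mathbf H}\ \frac1n\sum_{i=1}^n\E\ln\big(1+e^{-s_if_i(Y)}\big)
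\quad\text{s.t.}\quad \E\|X\|^2\le n\gamma,\quad \max_\omega\|h_\omega\|^2\le P .
\end{equation}
The case $P=n\gamma$ is the usual constraint on the energy of each codeword.

For fixed $\mathbf H$, the best $f_i$ is the posterior log-odds of $s_i$, and it is unique almost everywhere. The loss then equals $\ln2-A(\mathbf H)/n$, where
\[
A(\mathbf H)=\sum_{i=1}^n\I(s_i;Y)
\]
and $\I$ is mutual information in nats. Local minimizers will always refer to this reduced loss.

For a standard normal $\xi$, put
\[
\C(\gamma)=\E\ln\big(1+\tanh(\gamma+\sqrt\gamma\xi)\big),\qquad
q=q(\gamma)=\E\tanh(\gamma+\sqrt\gamma\xi)=\E\tanh^2(\gamma+\sqrt\gamma\xi).
\]
Then $\C$ is the mutual information of one antipodal bit, $1-q$ is its MMSE, and $\C'=(1-q)/2$ \cite{gsv}. The function $q$ is strictly increasing, and
\begin{equation}\label{qbounds}
\gamma/(1+\gamma)<q\le\gamma .
\end{equation}
The first inequality compares the MMSE with the linear MMSE. The second holds because $\tanh$ is odd and $1$-Lipschitz.

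\subsection{NC Solutions}

\begin{definition}
A pair $(f,\mathbf H)$ is an NC solution if there are orthonormal $u_1,\dots,u_n\in\R^d$ such that $h_{(s,k)}=\sqrt\gamma\sum_is_iu_i$ for all $(s,k)$, and $f_i(y)=2\sqrt\gamma\ip{u_i}{y}$ almost everywhere.
\end{definition}

These are the conditions NC1--NC3 of \cite{xzl}, with the scale fixed by $\gamma$. Every NC solution is feasible and has $A(\mathbf H)=n\C(\gamma)$.

\begin{remark}
Among linear detectors $f_i(y)=\ip{w_i}{y}$, NC is optimal at every SNR. Indeed, let $\alpha_i=\ip{w_i}{\E[s_iX]}/\|w_i\|$, with $\alpha_i=0$ if $w_i=0$. By Jensen's inequality, the $i$th loss is at least $\ln2-\C(\alpha_i^2)$. Bessel's inequality gives $\sum_i\alpha_i^2\le n\gamma$, and $\C$ is concave and increasing. The thresholds below are therefore caused by the nonlinearity of the detector.
\end{remark}

Our main theorem allows all detectors and all feasible feature maps.

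\begin{theorem}\label{thm:global}
There is an absolute constant $c>0$ with the following property. Let $n,K\ge1$, $d\ge n$ and $P\ge n\gamma$. If
\[
\gamma\le c\qquad\text{and}\qquad\gamma P\le c\ln(1/\gamma),
\]
then the global minimizers of problem \eqref{prob} are exactly the NC solutions.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:global}.
\end{proof}

The argument has four stages. Suppose that $\mathbf H$ does at least as well as the hypercube, and let $g$ be its deviation from the nearest hypercube. First, $g$ must convert almost all of its energy into bitwise information. Second, this forces the change in the detector to be almost linear in the noise, with a slope that may depend on the message. Third, the receiver confuses messages too often for the slope to vary, so $g$ is almost linear in $s$. The logarithm enters at this stage. Finally, a nonzero and almost linear $g$ increases the loss. Every error term is proportional to $\E\|g\|^2$, which is why the conclusion is exact and covers deviations on very rare messages.

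\section{Neural Collapse beyond the Global Threshold}\label{sec:beyond}

\subsection{Index Modulation}

Take two orthogonal blocks of $n-1$ coordinates. Put $\sqrt\gamma(s_1,\dots,s_{n-1})$ in the block selected by $s_n$, and zero in the other. The last bit then costs no energy. The risk is that the receiver confuses the blocks and loses the other bits.

\begin{theorem}\label{thm:index}
For every $\varepsilon>0$ there is $n_0$ such that the following holds. If $n\ge n_0$, $d\ge2n-2$, $P\ge n\gamma$ and $\gamma\ge(2+\varepsilon)\sqrt{\ln n/n}$, then no NC solution is a global minimizer of problem \eqref{prob}. If also $\gamma\le1$, the scheme above has a strictly smaller loss.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:index}.
\end{proof}

\begin{corollary}
Let $P=\rho n\gamma$ with $\rho\ge1$, and let $d\ge n\ge2$. For an absolute constant $c'>0$, the NC solutions are the only global minimizers whenever $\gamma\le c'\sqrt{\ln n/(\rho n)}$. Hence, for fixed $\rho$ and $d\ge2n-2$, NC ceases to be optimal at $\gamma=\Theta(\sqrt{\ln n/n})$.
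\end{corollary}
\begin{proof}
Take $c'=\min(c,\sqrt c/2,1)$. Since $\ln n\le\sqrt n$, we have $\gamma\le c'n^{-1/4}$. Thus $\gamma P\le c'^2\ln n\le c\ln(1/\gamma)$, and Theorem~\ref{thm:global} applies. The last claim follows from Theorem~\ref{thm:index}.
\end{proof}

\subsection{Local Optimality}

Define $\gamma_1$ by $q(\gamma_1)=1/2$. By \eqref{qbounds}, $\gamma_1<1$. Numerically, $\gamma_1\approx0.85$.

\begin{theorem}\label{thm:local}
Let $d\ge n$ and $P\ge n\gamma$. If $\gamma<\gamma_1$, every NC solution is a local minimizer of problem \eqref{prob}, and it is strict up to rotations of $\R^d$. If $\gamma>\gamma_1$ and $d>n\ge2$, no NC solution is a local minimizer.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

\begin{remark}
This local minimum can be far from optimal. Fix $\gamma<\gamma_1$ and let $d\ge2n$. Send a fraction of the bits with a capacity-approaching code of length $2n$. Shannon's theorem and Fano's inequality give $A\ge n(\ln(1+\gamma/2)-o(1))$, whereas $\C(\gamma)\le\frac12\ln(1+\gamma)<\ln(1+\gamma/2)$. The excess loss per bit of NC therefore stays bounded away from zero as $n\to\infty$.
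\end{remark}

\subsection{Application to Signal Detection}

Consider OFDM over subcarriers with equal gains and known phases, so that $\gamma=2E_b/N_0$. Quadrature phase-shift keying with Gray labels is then an NC solution, and the scheme in Theorem~\ref{thm:index} lets one bit choose between two subbands.

Suppose that $n$ is large, $d\ge2n-2$ and $\rho$ is fixed. Up to an SNR of order $\sqrt{\ln n/n}$, freezing a linear NC detector costs nothing, since it belongs to a global minimizer. From that order up to $\gamma_1$, better systems exist, but no small change of the features reveals them, even if the detector is retrained. Above $\gamma_1$, the hypercube is unstable to a parity bit on an unused coordinate.

\section{Conclusion}\label{sec:conc}

For a fixed peak-to-average ratio and at least $2n-2$ dimensions, multi-binary NC under Gaussian feature noise is globally optimal up to an SNR of order $\sqrt{\ln n/n}$, and locally optimal up to the point where the MMSE equals $1/2$. Three questions remain open. We determined the order of the global threshold but not its constant, which we conjecture to be $2$ for $\rho=1$. We did not prove the same order under an average energy constraint alone. Finally, our converse needs spare dimensions, and the threshold may be higher when $d=n$.

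\appendices

\section{Proof of Theorem~\ref{thm:global}}\label{app:global}

\subsection{Notation and Tools}

The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_\op$ is the spectral norm. We use Pinsker's inequality, Gaussian integration by parts, the Gaussian Poincar\'e inequality, and the following facts.
\begin{itemize}
\item[F1)] (Donsker--Varadhan) $\E_\mu F\le\KL(\mu\|\nu)+\ln\E_\nu e^F$.
\item[F2)] \cite{nelson} The Ornstein--Uhlenbeck operator with correlation $1/\sqrt2$ is a contraction from Gaussian $L^{3/2}$ to $L^2$.
\item[F3)] Let $\nu$ have density $e^{-U}$ with $I\preceq\nabla^2U\preceq2I$. Then $W_2^2(\mu,\nu)\le2\KL(\mu\|\nu)$ for all $\mu$ \cite{ov}. Also, $\nu$ has covariance $\succeq I/2$, by the Cram\'er--Rao bound.
\item[F4)] \cite{ehrhard} If $F$ is convex, then $t\mapsto\Phi^{-1}(\Pr(F(Z)\le t))$ is concave on $(\inf F,\infty)$. Here $\Phi$ is the standard normal distribution function.
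\item[F5)] (Hanson--Wright \cite{rv}, in exponential form) Let $W$ have independent centered coordinates whose subgaussian norms are bounded by an absolute constant. There are absolute $\tau_0,C_0>0$ such that $\ln\E\exp(\tau(W^T\Theta W-\E W^T\Theta W))\le C_0\tau^2\|\Theta\|^2$ whenever $\|\Theta\|_\op\le1$ and $0\le\tau\le\tau_0$.
\end{itemize}

Fix a feasible $\mathbf H$ and take a polar decomposition $\E[Xs^T]=O\Sigma$, where $O^TO=I_n$ and $\Sigma\succeq0$. Rotate $\R^d$ so that $O$ is the inclusion of the first $n$ coordinates. Vectors in $\R^n$ are padded with zeros when needed. Put
\[
g=X-\sqrt\gamma s,\qquad G=\E\|g\|^2,\qquad B=\E[gs^T].
\]
The upper block of $B$ is the symmetric matrix $\Sigma-\sqrt\gamma I$, and its lower block is zero. We have $\|g\|^2\le4P$. Moreover, $G$ is the mean squared distance from $\mathbf H$ to the set of NC features.

Let $\Q$ be the joint law of $\omega$ and the output when the hypercube $\sqrt\gamma s$ is sent. Let $p$ and $p_0$ be the actual and the hypercube output densities, and let $\varphi$ be the density of $Z$. Define
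\[
\lambda=\ln(p/\varphi),\qquad\lambda_0=\ln(p_0/\varphi),\qquad\Lambda=\lambda-\lambda_0,\qquad D=\KL(p\|p_0).
\]
Then $\nabla\lambda=\E[X|Y]$, $\nabla^2\lambda=\Cov(X|Y)$ and $0\preceq\nabla^2\lambda_0\preceq\gamma I$.

Under $\Q$, the bits are independent given the output $y$, with means $m^0_i(y)=\tanh(\sqrt\gamma y_i)$. Put $m=\E[s|Y]$ and $\delta=m-m^0$. Let $R_i(Y)$ be the divergence of the $\pm1$ law with mean $m_i$ from the one with mean $m_i^0$, and let $R=\sum_i\E R_i$. Finally, set
\[
\psi(x)=\E\ln\big(1+\tanh(\sqrt\gamma(x+\xi))\big),\qquad
\kappa(x)=\psi(\sqrt\gamma)+\psi'(\sqrt\gamma)x-\psi(\sqrt\gamma+x),\qquad
\Psi=\sum_{i=1}^n\E\kappa(s_ig_i).
\]
Since $\psi$ is concave, $\kappa$ is convex and nonnegative.

\subsection{Useful Lemmas}

\begin{lemma}\label{lem:basic}
For every $\gamma$, we have $D+R\le G/2$, $\E\|\delta\|^2\le2R$, and
\begin{equation}\label{master}
A(\mathbf H)-n\C(\gamma)\le R-(1-q)G/2-\Psi .
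\end{equation}
Equality holds in \eqref{master} if $\E\|X\|^2=n\gamma$.
\end{lemma}
\begin{proof}
The divergence of the law of $(\omega,Y)$ from $\Q$ is $G/2$. By the chain rule, it equals $D$ plus the mean divergence of the posteriors. The latter is at least $R$, because the posterior under $\Q$ is a product. Pinsker's inequality gives $\delta_i^2\le2R_i$.

Next, $\I(s_i;Y)=\E R_i+\E\ln(1+s_im_i^0)=\E R_i+\E\psi(s_iX_i)$. We have $\psi(\sqrt\gamma)=\C(\gamma)$ and $\psi'(\sqrt\gamma)=\sqrt\gamma(1-q)$. The average energy constraint reads $2\sqrt\gamma\,\E\ip{s}{g}\le-G$. Summing over $i$ proves \eqref{master}.
\end{proof}

For the rest of this appendix, write $\ell=\ln(1/\gamma)$ and assume
\begin{equation}\label{standing}
\gamma\le c,\qquad\gamma P\le c\ell,\qquad A(\mathbf H)\ge n\C(\gamma),\qquad G>0 .
\end{equation}
We will reach a contradiction when $c$ is small. The constants in $\lesssim$ and $O(\cdot)$ are absolute, and do not depend on $c$ once $c$ is below an absolute constant. Lemma~\ref{lem:basic} and \eqref{qbounds} give
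\begin{equation}\label{eff}
2R\ge(1-\gamma)G,\qquad D+\Psi\le\gamma G/2,\qquad M:=\E\|\delta\|^2\le G .
\end{equation}
We have $D=\E[\Lambda+e^{-\Lambda}-1]$ and $x+e^{-x}-1\ge\frac13\min(x^2,|x|)$. Therefore
\begin{equation}\label{Lam}
\E\min(\Lambda^2,|\Lambda|)\le3D\lesssim\gamma G .
\end{equation}

\begin{lemma}\label{lem:grad}
Let $\hat g=\E[g|Y]$. Then $\E\|\hat g\|^2+\E\|\nabla\Lambda\|^2\lesssim\gamma^{2/5}G$. Also, $\E[\|\delta\|^2|\omega]\lesssim P$ for every $\omega$.
\end{lemma}
\begin{proof}
Both $\lambda$ and $\lambda_0$ are $\sqrt P$-Lipschitz. By Jensen's inequality, their means at $Z$ lie in $[-P/2,0]$. The Poincar\'e inequality then gives $\E[\Lambda^2|\omega]\lesssim(P+1)^2$.

Since $\nabla\Lambda=\hat g+\sqrt\gamma\delta$, integration by parts given $\omega$ yields
\[
\E\|\hat g\|^2=\E[\ip gZ\Lambda(Y)]-\sqrt\gamma\,\E\ip{\hat g}{\delta}\le\E|\ip gZ\Lambda|+\sqrt\gamma G .
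\]
Put $b=\gamma^{-3/5}$ and split the last expectation. By \eqref{Lam}, the event $|\Lambda|\le1$ contributes $O(\sqrt\gamma G)$. The event $|\Lambda|>1$, $|\ip gZ|\le b$ contributes $O(b\gamma G)$. The rest contributes at most
\[
b^{-10}\E\big[|\ip gZ|^{11}|\Lambda|\big]\lesssim b^{-10}(P+1)P^{9/2}G\lesssim\gamma^{1/2}\ell^{11/2}G .
\]
This proves the first claim.

For the second, Pinsker's inequality bounds $\|m(y)\|^2/2$ by the divergence of the posterior of $\omega$ from the uniform law. That divergence is at most $\ip{\nabla\lambda(y)}{y}-\lambda(y)$, which is at most $\lambda(2y)-2\lambda(y)$ by convexity. Given $\omega$, we have $\E\lambda(Y)\ge-3P/2$ and
\[
\E\lambda(2Y)\le2P+\ln\E e^{\lambda(2Z)}\le7P/2 .
\]
Hence $\E[\|m\|^2|\omega]\le13P$. Finally, $\E[\|m^0\|^2|\omega]\le\gamma(P+n)\le2P$.
\end{proof}

Let $\omega'$ be a conditionally independent copy of $\omega$ given $Y$. Write $s',X',g'$ for the corresponding quantities. Put $\zeta=s'-m^0(Y)$, so that $\E[\zeta|\omega,Y]=\delta$.

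\begin{lemma}\label{lem:replica}
The following bounds hold.
\begin{itemize}
\item[a)] If $\mu(\omega)=\E[\delta|\omega]$, then $w_0:=\E\|\mu\|^2\lesssim\gamma^{2/5}G$.
\item[b)] If $\Pi(\omega)$ is an orthogonal projection of $\R^n$ of rank $r(\omega)$, then $\E\|\Pi\zeta\|^2\lesssim\E r+\gamma^{2/5}G$.
\item[c)] If a matrix $\Gamma$ and a vector $v$ depend only on $(\omega,\omega')$, and $\|\Gamma\|_\op\le1$, then $\E\|\Gamma\|^2\lesssim\E\|\Gamma Y-v\|^2+\gamma^{2/5}G$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $Y'=Y-g'$. Define a reference law for $(\omega,\omega',Y')$ as follows. First draw $(\omega,Y')$ from the actual law of $(\omega,Y)$. Then draw $\omega'$ from the posterior $\Q(\cdot|Y')$.

With $y=y'+g'$, the actual density is $p(\omega,y)p(\omega',y)/p(y)$. The reference density is $p(\omega,y')p_0(\omega',y')/p_0(y')$. Since $p_0(\omega',y')=p(\omega',y)$, the logarithm of their ratio is
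\[
\ip X{g'}+\lambda_0(y')-\lambda(y)\le\ip{X-\sqrt\gamma m^0(y)}{g'}+\gamma\|g'\|^2/2-\Lambda(y).
\]
Taking expectations and using Lemma~\ref{lem:grad}, the divergence $J$ of the actual law from the reference law satisfies
\[
J\le\E\ip{\nabla\Lambda}{\hat g}+\gamma G/2\lesssim\gamma^{2/5}G .
\]

Let $\zeta'=s'-m^0(Y')$, so that $\E\|\zeta-\zeta'\|^2\le\gamma G$. Under the reference law and given $(\omega,Y')$, Hoeffding's lemma gives $\E e^{\ip z{\zeta'}}\le e^{\|z\|^2/2}$ for all $z$. Apply F1 to $\ip\mu{\zeta'}-\|\mu\|^2/2$. Then
\[
w_0=\E\ip\mu\zeta\le J+w_0/2+\sqrt{\gamma Gw_0},
\]
which proves a).

Averaging Hoeffding's bound over $z\sim N(0,\Pi/2)$ gives $\E e^{\|\Pi\zeta'\|^2/4}\le2^{r/2}$ under the same conditioning. By F1, the actual law satisfies $\E\|\Pi\zeta'\|^2\le4J+2\E r$. This proves b).

Given $(\omega,\omega')$, the reference density of $Y'$ is proportional to $\varphi(y'-X)\prod_i(1+s_i'\tanh(\sqrt\gamma y_i'))$. It satisfies the hypothesis of F3. By F3 and the chain rule, we can couple the actual $Y'$ with a variable $Y''$ of this conditional law so that $\E\|Y'-Y''\|^2\le2J$. Then
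\[
\tfrac12\E\|\Gamma\|^2\le\E\|\Gamma(Y''+g')-v\|^2\le2\E\|\Gamma Y-v\|^2+4J,
\]
which proves c).
\end{proof}

The slope of $\delta$ in the noise is the $n\times d$ matrix $V_0(\omega)=\E[\delta Z^T|\omega]=\E[\nabla\delta|\omega]$. Put $a=\gamma^{1/20}$. Let $V(\omega)$ be obtained from $V_0(\omega)$ by setting all singular values above $a$ to zero. Bessel's inequality and Lemma~\ref{lem:grad} give
\begin{equation}\label{Vbounds}
\|V\|_\op\le a,\qquad\|V\|^2\lesssim P,\qquad\E\|V\|^2\le G .
\end{equation}

\begin{lemma}\label{lem:trunc}
$\E\|V_0-V\|^2\lesssim\gamma^{1/5}G$.
\end{lemma}
\begin{proof}
Let $U(\omega)=\sum_ju_jv_j^T$, summed over the singular pairs that were removed. Put $\Pi=UU^T$, $\Pi'=U^TU$ and $\bar r=\E\operatorname{rank}U$. We have $\nabla\delta=\Cov(s,X|Y)-\nabla m^0$ and $\|\nabla m^0\|_\op\le\sqrt\gamma$. By Cauchy--Schwarz,
\[
a\bar r\le\E\ip U{\nabla\delta}\le\sqrt\gamma\,\bar r+\sqrt{\E\ip\Pi{\Cov(s|Y)}\ \E\ip{\Pi'}{\Cov(X|Y)}} .
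\]
Write $\eta=\gamma^{2/5}G$. The first factor under the root is at most $\E\|\Pi\zeta\|^2\lesssim\bar r+\eta$. By integration by parts and Lemma~\ref{lem:grad}, the second is at most
\[
\gamma\bar r+\E\ip{\Pi'}{\nabla^2\Lambda}=\gamma\bar r+\E\ip{\Pi'Z}{\nabla\Lambda}\lesssim\gamma\bar r+\sqrt{\bar r\eta}.
\]
So either $\bar r\le\eta$, or $a\bar r\lesssim\sqrt\gamma\bar r+\bar r^{3/4}\eta^{1/4}$. In both cases $\bar r\lesssim\eta/a^4=\gamma^{1/5}G$. Finally,
\[
\E\|V_0-V\|^2=\E\|\Pi V_0\|^2\le\E\|\Pi\delta\|^2\le\E\|\Pi\zeta\|^2\lesssim\bar r+\eta .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:linear}
We have
\[
\E\|V\|^2\ge(1-O(\gamma^{1/30}))G\qquad\text{and}\qquad\E\|V(\omega)-V(\omega')\|^2\lesssim\gamma^{1/30}G .
\]
\end{lemma}
\begin{proof}
Put $\nu=\E\|\delta-VZ\|^2=M-\E\|V\|^2$. We show that $\nu$ is small.

\emph{Step 1: a less noisy channel.} Let $Y_t=tX+W_t$, where $W$ is a Brownian motion with $W_1=Z$, and let $t\ge2$. Under the hypercube, the posterior mean of $s$ given $Y_t$ is $m^0(Y_t)$. The proof of Lemma~\ref{lem:basic} gives $\E\|\E[s|Y_t]-m^0(Y_t)\|^2\le tG$.

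For a square-integrable $F(Y)\in\R^n$, put $T_tF=\E[F(Y)|Y_t]$. The variables $Y$ and $\omega$ are independent given $Y_t$. Thus, given $\omega$, $T_t$ acts as the Ornstein--Uhlenbeck operator with correlation $t^{-1/2}$. It also follows that
\begin{equation}\label{smooth}
\E\ip\delta F=\E\ip{s-m^0(Y)}F\le\sqrt{tG\,\E\|T_tF\|^2}+\E\ip{\Delta_t}F,
\end{equation}
where $\Delta_t=\E[m^0(Y_t)-m^0(Y)|Y]$.

To bound $\Delta_t$, let $\chi(y,x)=\E\tanh(\sqrt\gamma(y+(t-1)x+\sqrt{t-1}\,\xi))$. The martingale property under the hypercube says that $m_i^0=\sum_\pm\frac12(1\pm m_i^0)\chi(Y_i,\pm\sqrt\gamma)$. Hence
\[
\Delta_{t,i}=\E[\chi(Y_i,X_i)-\chi(Y_i,\sqrt\gamma s_i)|Y]+\tfrac12\delta_i\big(\chi(Y_i,\sqrt\gamma)-\chi(Y_i,-\sqrt\gamma)\big).
\]
Put $\beta_i=\E[|g_i|\,|Y]+\sqrt\gamma|\delta_i|$, so that $\sum_i\E\beta_i^2\le4G$. Put also $\theta_i=\sqrt\gamma Y_i$. Bounding $\partial_x\chi$ on $|x|\le\sqrt P$ gives
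\begin{equation}\label{drift}
|\Delta_{t,i}|\le t\sqrt\gamma\,\beta_i,\qquad|\Delta_{2,i}|\lesssim\sqrt\gamma\,e^{2\sqrt\ell}\sech^2(\theta_i)\,\beta_i .
\end{equation}
The second bound uses $\sech^2(\theta+v)\le e^{2|v|}\sech^2\theta$ and $\gamma P\le\ell$.

\emph{Step 2: an upper bound on $M+\nu$.} Take $F=\delta$ and $t=\gamma^{-1/5}$. The Hermite expansion given $\omega$ yields $\E\|T_t\delta\|^2\le w_0+\E\|V_0\|^2/t+G/t^2$. By \eqref{smooth} and \eqref{drift},
\[
2M\le G+tw_0+\E\|V_0\|^2+G/t+4t\sqrt\gamma G .
\]
Lemmas~\ref{lem:replica} and \ref{lem:trunc} now give
\begin{equation}\label{Mnu}
M+\nu\le(1+O(\gamma^{1/5}))G .
\end{equation}

\emph{Step 3: coordinates with $|\theta_i|>a$.} Take $t=2$ and $F_i=(R_i/\delta_i)1\{|\theta_i|>a\}$, with $0/0=0$. Divergence is at most $\chi^2$-divergence, so $R_i\le\delta_i^2\cosh^2\theta_i$. Therefore $|F_i|\le\sqrt{R_i}\cosh(\theta_i)1\{|\theta_i|>a\}$. By \eqref{drift}, $\E\ip{\Delta_2}F\lesssim\gamma^{2/5}G$. By F2 and H\"older's inequality,
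\[
\E[(T_2F_i)^2|\omega]\le\E[R_i|\omega]\ \E\big[\cosh^6(\theta_i)1\{|\theta_i|>a\}\,\big|\,\omega\big]^{1/3}.
\]
If $|g_i|\le\gamma^{-2/5}$, then $|\theta_i|>a$ forces $|Z_i|>a/(2\sqrt\gamma)$, and the last factor is $O(\gamma)$. The expected number of remaining indices is at most $\gamma^{4/5}G$. For each of them, the right side is $O(\sqrt\ell\,e^{2\sqrt\ell})$, because $R_i\le1+2|\theta_i|$ and $|\theta_i|\le\sqrt\ell+\sqrt\gamma|Z_i|$. Thus $\E\|T_2F\|^2\lesssim\gamma^{3/5}G$, and \eqref{smooth} gives
\begin{equation}\label{tail}
\sum_i\E\big[R_i1\{|\theta_i|>a\}\big]\lesssim\gamma^{3/10}G .
\end{equation}

\emph{Step 4: coordinates with $|\theta_i|\le a$.} Taylor's formula gives
\[
R_i=\delta_i^2\int_0^1\frac{1-\tau}{1-(m_i^0+\tau\delta_i)^2}\,d\tau .
\]
The denominator is at least $(1-a)(1-\tau)(1+\tau)$. Hence $2R_i\le2\ln2\,\delta_i^2/(1-a)\le1.4\,\delta_i^2$. Put $b=a^{1/3}$. If $|\delta_i|\le b$, the same formula gives $2R_i\le(1+5b^2)\delta_i^2$.

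Write $z_i=(VZ)_i$. If $|\delta_i|>b$ and $|z_i|\le b/10$, then $0.4\,\delta_i^2\le(\delta_i-z_i)^2/2$. If $|z_i|>b/10$, then $\delta_i^2\le4\lesssim z_i^4/b^4$. In every case,
\[
2R_i\le(1+5b^2)\delta_i^2+\tfrac12(\delta_i-z_i)^2+O(z_i^4/b^4).
\]
By \eqref{Vbounds}, $\sum_i\E z_i^4\le3a^2G$. Also, $a^2/b^4=b^2=\gamma^{1/30}$. Adding \eqref{tail} and using \eqref{eff}, we get
\[
(1-\gamma)G\le2R\le M+\nu/2+O(\gamma^{1/30}G).
\]
Comparison with \eqref{Mnu} shows that $\nu\lesssim\gamma^{1/30}G$ and $M\ge(1-O(\gamma^{1/30}))G$. This proves the first claim.

Both $V(\omega)(Y-X)$ and $V(\omega')(Y-X')$ approximate $\delta(Y)$ with mean squared error $\nu$. Lemma~\ref{lem:replica}c), with $\Gamma=V(\omega)-V(\omega')$, proves the second claim.
\end{proof}

The next two lemmas pass from the dependent pair $(\omega,\omega')$ to the variance over all messages.

\begin{lemma}\label{lem:median}
Let $F$ be convex, with $\E e^{F(Z)}=1$ and $D_1=\E[F(Z)e^{F(Z)}]<\infty$. If $\Pr(F(Z)\le-L)\ge1/2$, then $L\lesssim D_1+1$.
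\end{lemma}
\begin{proof}
Assume $L>4$ and put $L_1=4(D_1+1)$. Under the density $e^F\varphi$, the mean of $F_+$ is at most $D_1+1$. So $F>L_1$ has probability at most $1/4$ under this density, while $F\le-2$ has probability at most $e^{-2}$. It follows that $\Pr(F(Z)>-2)\ge e^{-L_1}/2$.

Let $H(t)=\Phi^{-1}(\Pr(F(Z)\le t))$. Then $H(-2)\le\sqrt{2L_1}$ and $H(-L)\ge0$. By F4, $H(L-4)\le2\sqrt{2L_1}$. Markov's inequality gives
\[
e^{4-L}\ge\Pr(F(Z)>L-4)\ge1-\Phi(2\sqrt{2L_1})\ge e^{-O(L_1)} .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:poincare}
Let $T=\ell/1000$. Every real function $F=F(\omega)$ satisfies
\[
\Var F\lesssim e^{7T}\sqrt{\E(F(\omega)-F(\omega'))^2\ \E F^2}+\sqrt{(D/T)\,\E F^4}.
\]
\end{lemma}
\begin{proof}
Let $S$ be a set of samples with $\Pr(S)\le1/2$. Define
\[
\lambda_1(y)=\ln\E\big[1\{\omega\notin S\}e^{\ip Xy-\|X\|^2/2}\big].
\]
This function is convex, $\lambda_1\le\lambda$, and $\Pr(\omega'\notin S|Y)=e^{\lambda_1(Y)-\lambda(Y)}$.

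By \eqref{standing} and $\C'\ge(1-\gamma)/2$,
\[
\E\lambda(Y)=\tfrac12\E\|X\|^2-\I(\omega;Y)\le n\gamma/2-n\C(\gamma)\le\gamma P/4 .
\]
Apply Lemma~\ref{lem:median} to $\lambda_1-\ln\Pr(S^c)$. For this function,
\[
D_1\le2\E\lambda(Y)_++\ln2\le2\E\lambda(Y)+2+\ln2\lesssim\gamma P+1 .
\]
When $c$ is small, $T$ exceeds any fixed multiple of $\gamma P+1$. So $\lambda_1(Z)\ge-T$ with probability at least $1/2$. Also, $\Pr(\lambda_0(Z)>T)\le e^{-T}$. The event
\[
\mathcal A=\{\lambda_1(Z)\ge-T,\ \lambda_0(Z)\le T\}
\]
therefore has probability at least $1/3$, and it is independent of $\omega$.

By \eqref{Lam}, $\Pr(\Lambda(Y)>T)\le3D/T$. The reflected point $Z-X$ has the law of $-Y$, and $p_0$ is even. Splitting according to whether $\Lambda(Y)>T$ gives
\[
\Pr(\Lambda(-Y)>T)\le\Pr(\Lambda(Y)>T)+e^T\int_{\Lambda>T}p_0\le6D/T .
\]

Suppose that $\mathcal A$ holds and that $\Lambda(Z\pm X)\le T$. The convexity of $\lambda_1$ and the bound $\nabla^2\lambda_0\preceq\gamma I$ give
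\begin{align*}
\lambda_1(Y)-\lambda(Y)&\ge2\lambda_1(Z)-\lambda(Z-X)-\lambda(Z+X)\\
&\ge2\lambda_1(Z)-2T-2\lambda_0(Z)-\gamma P\ge-7T .
\end{align*}
Consequently,
\begin{equation}\label{cheeger}
\Pr(S)\le3e^{7T}\Pr(\omega\in S,\ \omega'\notin S)+27D/T .
\end{equation}

Subtracting a median from $F$ increases $\E F^2$ and $\E F^4$ by at most constant factors. So we may assume that $0$ is a median. Apply \eqref{cheeger} to the sets $\{\pm F>\tau\}$. Markov's inequality lets us replace its last term by $\min(27D/T,\E F^4/\tau^4)$. Integration against $2\tau\,d\tau$ gives
\[
\E F^2\le3e^{7T}\E\big[|F(\omega)-F(\omega')|\,(|F(\omega)|+|F(\omega')|)\big]+4\sqrt{27(D/T)\E F^4}.
\]
Cauchy--Schwarz finishes the proof.
\end{proof}

\begin{lemma}\label{lem:B}
With $\epsilon=c^{1/200}$, we have $\|B\|^2\ge(1-O(\epsilon))G$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:poincare} to $F=\ip V\Xi$ and average over a standard Gaussian matrix $\Xi$. Let $\bar V=\E V$. Using \eqref{eff}, \eqref{Vbounds} and Lemma~\ref{lem:linear}, we obtain
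\[
\E\|V-\bar V\|^2\lesssim\gamma^{1/60-7/1000}G+\sqrt{\gamma P/T}\,G\lesssim\epsilon G .
\]
Hence $(1-O(\epsilon))G\le\|\bar V\|^2\le G$.

By Lemma~\ref{lem:trunc}, $\E\ip\delta{\bar VZ}=\E\ip{\bar V}{V_0}\ge\|\bar V\|^2-O(\gamma^{1/10}G)$. Since $\|\bar V\|_\op\le a$, both $\E\|\bar VX\|^2$ and $\E\|\bar VY\|^2$ are $O(G)$. Put $Y^0=Y-g$. Lemma~\ref{lem:replica}a) and the bound $\|m^0(Y)-m^0(Y^0)\|\le\sqrt\gamma\|g\|$ give
\begin{align*}
\E\ip\delta{\bar VZ}&=\E\ip{s-m^0(Y)}{\bar VY}-\E\ip\mu{\bar VX}\\
&=\E\ip{s-m^0(Y^0)}{\bar V(Y^0+g)}+O(\gamma^{1/5}G).
\end{align*}
The pair $(\omega,Y^0)$ has law $\Q$. So the term with $\bar VY^0$ vanishes, and $\E[m^0(Y^0)|\omega]=qs$. What remains is $(1-q)\operatorname{tr}(\bar VB)\le\|\bar V\|\|B\|$. Thus $\|\bar V\|^2\le\|\bar V\|\|B\|+O(\gamma^{1/10}G)$, which proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:global}}

Assume \eqref{standing}. We bound $D$ and $\Psi$ from below and contradict \eqref{eff}. By Lemma~\ref{lem:B}, $\E\|g-Bs\|^2=G-\|B\|^2\lesssim\epsilon G$. Let $\sigma_j\ge0$ be the eigenvalues of $\Sigma$. Put $b_j=\sigma_j-\sqrt\gamma$ and $x_j=\sigma_j^2-\gamma\ge-\gamma$.

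Consider the second-moment matrix of $(Y_1,\dots,Y_n)$. Its actual value exceeds its value under $\Q$ by $\Sigma^2-\gamma I+N$, where $N\succeq0$ and $\operatorname{tr}N\lesssim\epsilon G$. Let $\Theta$ have the eigenvectors of $\Sigma$ and the eigenvalues $\min(x_j,1)$. Then $\Theta\succeq-\gamma I$ and $\|\Theta\|^2\le\sum_jx_j\min(x_j,1)$. Apply F1, and apply F5 under $\Q$ with a small absolute $\tau$. For an absolute $c_1>0$, this gives
\[
D\ge c_1\sum_jx_j\min(x_j,1)-O(\epsilon\gamma G).
\]
Since $|x_j|\ge\max(\sqrt\gamma|b_j|,b_j^2)$, each summand is at least $\gamma b_j^2$ and at least $b_j^2\min(1,b_j^2)$. Together with $D\le\gamma G/2$, this yields
\begin{equation}\label{Dlow}
D\ge(c_1-O(\epsilon))\gamma G,\qquad\sum_jb_j^2\min(1,b_j^2)\lesssim\gamma G .
\end{equation}

Let $B_i$ be the $i$th row of $B$, for $i\le n$. The numbers $\|B_i\|^2$ are doubly stochastic averages of the $b_j^2$. On $t\ge0$, the function $t\min(1,t)$ is within a factor $2$ of the convex function that equals $t^2$ on $[0,1]$ and $2t-1$ afterwards. Jensen's inequality therefore gives $\sum_i\|B_i\|^2\min(1,\|B_i\|^2)\lesssim\gamma G$.

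Let $z_i$ be $(Bs)_i$ clipped to $[-1,1]$. Then
\[
\E((Bs)_i-z_i)^2\le\min\big(\E(Bs)_i^2,\E(Bs)_i^4\big)\le3\|B_i\|^2\min(1,\|B_i\|^2).
\]
Hence $\E\|g-z\|^2\lesssim\epsilon G$.

For $|x|\le1$, we have $\kappa''(x)=\gamma\E\sech^2(\gamma+\sqrt\gamma(x+\xi))\ge(1-O(\gamma))\gamma$. Also, $\kappa$ is convex and $\kappa(0)=\kappa'(0)=0$. So there is $\gamma'=(1-O(\gamma))\gamma$ such that $\kappa(x)\ge\gamma'(xy-y^2/2)$ for all real $x$ and all $|y|\le1$. Taking $x=s_ig_i$ and $y=s_iz_i$ gives
\[
\Psi\ge\tfrac12\gamma'\big(G-\E\|g-z\|^2\big)\ge(1-O(\epsilon))\gamma G/2 .
\]

With \eqref{Dlow}, we get $D+\Psi\ge(\frac12+c_1-O(\epsilon))\gamma G$. This contradicts \eqref{eff} when $c$ is small. Thus $A(\mathbf H)\ge n\C(\gamma)$ forces $G=0$. NC solutions attain $n\C(\gamma)$, and the optimal detector is unique, so the theorem follows. \qed

\section{Proof of Theorem~\ref{thm:index}}\label{app:index}

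If $\gamma>1$, then $\gamma>\gamma_1$ and Theorem~\ref{thm:local} applies. So let $\gamma\le1$ and consider the index scheme. It is feasible, since every feature has energy $(n-1)\gamma$.

Write $y=(y^+,y^-)$ for the two blocks, and ignore the other coordinates. Let $p_\pm$ be the output density given $s_n=\pm1$, and let $\pi=p_+/(p_++p_-)$. With $\Upsilon(x)=e^{-\gamma/2}\cosh(\sqrt\gamma x)$, we have
\[
p\sqrt{\pi(1-\pi)}=\tfrac12\sqrt{p_+p_-}=\tfrac12\varphi(y)\prod_{i<n}\sqrt{\Upsilon(y_i^+)\Upsilon(y_i^-)} .
\]
The function $\sqrt{p_+p_-}$ has integral $b^{2n-2}$, where $b=\E\sqrt{\Upsilon(\xi)}<1$. After normalization, it is a product density whose coordinates have second moments $O(1)$.

The binary entropy of $\pi$ is at most $2\sqrt{\pi(1-\pi)}$. Hence $\I(s_n;Y)\ge\ln2-b^{2n-2}$.

For $i<n$, the chain rule gives $\I(s_i;Y)=\C(\gamma)-\I(s_i;s_n|Y)$. Given $y$ and $s_n=\pm1$, the bit $s_i$ has mean $\tanh\theta^\pm$, where $\theta^\pm=\sqrt\gamma y_i^\pm$. By the convexity of divergence,
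\[
\I(s_i;s_n|Y=y)\le\pi(1-\pi)(\theta^+-\theta^-)(\tanh\theta^+-\tanh\theta^-)\le\sqrt{\pi(1-\pi)}\,\gamma(y_i^+-y_i^-)^2 .
\]
Integrating and summing, and using $\C(\gamma)\le1/2$, we get
\[
A-n\C(\gamma)\ge\ln2-\tfrac12-O\big((1+n\gamma)b^{2n-2}\big).
\]

It remains to show that the error term tends to zero uniformly. We have $\E\Upsilon=1$, $\E(\Upsilon-1)^2=\cosh\gamma-1$ and $\E|\Upsilon-1|^3=O(\gamma^3)$. Expanding the square root gives $-\ln b=\gamma^2/16+O(\gamma^3)$. By continuity, $-\ln b\gtrsim\gamma^2$ on $(0,1]$. This settles $n^{-1/3}\le\gamma\le1$.

For $\gamma<n^{-1/3}$, put $x=n\gamma^2\ge(2+\varepsilon)^2\ln n$. The error term is of order at most $(1+\sqrt{nx})e^{-(1-o(1))x/8}$. It tends to zero uniformly, because $(2+\varepsilon)^2/8>1/2$. \qed

\section{Proof of Theorem~\ref{thm:local}}\label{app:local}

We use the notation of Appendix~\ref{app:global} and Lemma~\ref{lem:basic}, but not \eqref{standing}. Here the constants may depend on $n,K,d,\gamma$. Split $g=g_\parallel+g_\perp$ into the first $n$ and the remaining coordinates.

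Under $\Q$, write $Z=Y-\sqrt\gamma s$. To first order in $g$, $\delta_i=\Cov_\Q(s_i,\ip gZ|Y)$. Therefore $2R=\mathcal Q(g)+O(G^{3/2})$, where
\[
\mathcal Q(g)=\sum_{i=1}^n\E_\Q\frac{\Cov_\Q(s_i,\ip gZ|Y)^2}{\Var_\Q(s_i|Y)} .
\]
The remainders are integrable because the densities have Gaussian tails. Since $\kappa''(0)=\gamma(1-q)$, inequality \eqref{master} becomes
\begin{equation}\label{hess}
2\big(A-n\C(\gamma)\big)\le\mathcal Q(g)-(1-q)\big[(1+\gamma)\E\|g_\parallel\|^2+\E\|g_\perp\|^2\big]+O(G^{3/2}),
\end{equation}
with equality if $\E\|X\|^2=n\gamma$. We show that the quadratic part is negative definite on aligned deviations $g$ when $q<1/2$. The component of $g$ with zero mean given $s$ does not affect $\mathcal Q$, so we may assume that $g$ depends only on $s$.

\emph{Computing the form.} Expand each coordinate $g_j$ in the monomials $s_S=\prod_{i\in S}s_i$. Then $\ip gZ$ is a combination of the functions $s_SZ_j$. The form $\mathcal Q$ is the squared norm of the degree-one Hoeffding component of $\ip gZ$ given $Y$. On two product functions $\prod_iF_i(s_i,Z_i)$ and $\prod_iF_i'(s_i,Z_i)$, its bilinear version is therefore
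\[
\frac{d}{dx}\Big|_{x=0}\prod_i\big(\E F_iF_i'-(1-x)\E\,\Cov(F_i,F_i'|Y_i)\big).
\]
Put $w=(1-x)(1-q)$ and $v=\E\,\Var(s_1Z_1|Y_1)=\E[Y_1^2\sech^2(\sqrt\gamma Y_1)]\in[0,1]$. The nonzero factors are
\[
(1,1):1,\qquad(s,s):1-w,\qquad(s,Z):\sqrt\gamma w,\qquad(Z,Z):1-\gamma w,\qquad(sZ,sZ):1-(1-x)v .
\]
All other pairs give zero. The form thus splits into three kinds of blocks.

\emph{1) The function $s_SZ_j$ with $j>n$.} With $k=|S|$, its value is $kq^{k-1}(1-q)$. This is less than $1-q$ unless $k=1$. The case $k=1$ does not occur, because the lower block of $B$ is zero.

\emph{2) The function $s_Ss_jZ_j$ with $j\le n$ and $j\notin S$.} With $k=|S|$, its value is $kq^{k-1}(1-q)(1-v)+q^kv$. For $k\ge1$, this is at most $1-q$. For $k=0$, it equals $v$. Since $Y_1^2$ and $\sech^2(\sqrt\gamma Y_1)$ are strictly negatively correlated, $v<(1+\gamma)(1-q)$.

\emph{3) The $k$ functions $s_{S\setminus\{j\}}Z_j$ with $j\in S$, where $|S|=k\ge1$.} Before differentiation, the block has diagonal entries $(1-\gamma w)(1-w)^{k-1}$ and off-diagonal entries $\gamma w^2(1-w)^{k-2}$. We must show that its eigenvalues, after differentiation and division by $1-q$, are below $1+\gamma$.

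On the constant vector, the normalized eigenvalue is
\[
(k-1)q^{k-2}+\gamma\big[q^{k-1}-3(k-1)(1-q)q^{k-2}+(k-1)(k-2)(1-q)^2q^{k-3}\big].
\]
For $k=1$ it equals $\gamma$, and for $k=2$ it equals $1+\gamma(4q-3)$. For $k=3$ it equals $2q+\gamma+\gamma(1-q)(1-9q)$. This is below $1+\gamma$, because $\gamma(1-q)<q$ by \eqref{qbounds}, and $\max(0,q(1-9q))<1-2q$. For $k\ge4$, the first term is below $1$, and the bracket is at most $(k-1)(k-2)(1-q)^2q^{k-3}\le8/9$.

On vectors with zero sum, the normalized eigenvalue is
\[
(k-2)q^{k-3}r+(1+\gamma)q^{k-2},\qquad r=1-(1+\gamma)(1-q)\ge0 .
\]
For $k\ge3$, it is at most $r+(1+\gamma)q=1+(1+\gamma)(2q-1)<1$. For $k=2$, it equals $1+\gamma$. These directions are infinitesimal rotations, and they are excluded because the upper block of $B$ is symmetric.

The space of deviations is finite-dimensional. So \eqref{hess} gives $A<n\C(\gamma)$ for all sufficiently small $G>0$, which proves the first claim.

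Finally, let $q>1/2$ and $d>n\ge2$. Take $h_{(s,k)}=(\sqrt{\gamma-t^2/n}\;s,\ ts_1s_2,\ 0,\dots,0)$. Every feature has energy $n\gamma$, so this point is feasible and \eqref{hess} is an equality. The first block calculation, with $k=2$, gives
\[
2\big(A-n\C(\gamma)\big)=(1-q)(2q-1)t^2+O(t^3).
\]
This is positive for small $t>0$, which proves the second claim. \qed

\end{document}
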